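# The minimum run size for the oracle property in supersaturated designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine to first order how many runs a supersaturated design needs for the oracle property. Suppose that at most $s$ of $d\ge 2s$ factors are active, each with an effect of size at least $b$. Let $s\to\infty$ with $\log d=s^{o(1)}$, $b$ bounded and $b\sqrt s\ge s^{\kappa}$ for some $\kappa>0$, and put $n^*=s\{1+2\log(d/s)/\log(sb^2)\}$. For any fixed $\delta>0$ we construct a randomized two-level design with $(1+\delta)n^*$ runs and a polynomial time estimator. With probability tending to one, the estimator is a local minimizer of the SCAD penalized least squares and equals the oracle estimator. It is root $n$ consistent and asymptotically normal. For fixed $b$, i.i.d. errors with finite variance suffice, while shrinking $b$ requires a tail condition. Conversely, if the errors have a bounded density, no design with $(1-\delta)n^*$ runs and levels in $[-1,1]$, chosen before the experiment, admits an estimator that is both selection consistent and root $n$ consistent over this class of effects.

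*Keywords:* Iterative ridge regression; Oracle property; Run size; SCAD; Walsh functions

## 1. Introduction

A supersaturated design (SSD) examines $d$ factors in $n<d$ runs. It is used when runs are expensive and only a few factors, say at most $s$, are thought to be active. Two questions then arise: how small can $n$ be, and how can the active factors be found without searching through all subsets?

Li and Lin (2002) proposed to analyze an SSD by least squares with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001). Their main theorem allows a singular design matrix and errors with only a finite variance. It asserts that some local minimizer is root $n$ consistent, sets the inactive effects to zero, and is asymptotically normal with the variance of least squares on the true submodel. However, $d$ is fixed in that theorem, so the runs eventually outnumber the factors. The theorem also does not say that their iterative ridge regression finds this minimizer.

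The existence statement was extended to growing dimensions by Fan and Peng (2004), Kim et al. (2008) and Fan and Lv (2011). Zhang (2010), Fan et al. (2014) and Loh and Wainwright (2017) showed that the oracle solution can be computed. They use sparse or restricted eigenvalue conditions, which for the usual random designs require $n$ of order at least $s\log(d/s)$.

Exhaustive search needs fewer runs. For Gaussian designs and errors, and effects bounded away from zero, Rahnama Rad (2011) showed that a large constant times $\max\{s,\ s\log(d/s)/\log s\}$ runs identify the active factors. This matches in order the lower bound of Wang et al. (2010); see also Scarlett and Cevher (2017). For Gaussian designs there is evidence that efficient algorithms cannot reach this order (Gamarnik and Zadik, 2022).

Specially built designs can do better. The closest results known to us are the following two. Donoho et al. (2013) obtain a small mean squared error at the optimal sampling rate when $s$ is proportional to $d$, using real-valued design entries and the limiting distribution of the effects. Hahn-Klimroth and Müller (2022) recover effects from a known finite set of integers in polynomial time, from $O(s)$ noiseless pooled observations, when $s$ is a power of $d$.

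In this paper we identify the sharp run size for the oracle property and attain it in polynomial time. Under the growth conditions given in the abstract, it is

$$
n^*=s+\frac{2s\log(d/s)}{\log(sb^2)}, \tag{1.1}
$$

where $b$ is a lower bound on the size of the active effects. The effects are otherwise arbitrary real numbers, and our design has two levels. When $d$ is a power of $s$, the run size is smaller by a factor of order $\log s$ than in the computable oracle results above. To our knowledge the constant in (1.1) is new even for procedures with unlimited computing time. The lower bound of Wang et al. (2010) gives the larger of the two terms in (1.1), whereas selection together with estimation costs their sum.

Several ingredients are borrowed. The triangular arrangement of two-level columns goes back to the detecting matrices of Lindström (1965) and Cantor and Mills (1966), and we use the Fourier form found in Bshouty (2009). Hashing factors into small groups and reading off their labels is familiar from Bakshi et al. (2016) and Li et al. (2019). Our correction step is the count sketch of Charikar et al. (2004). The final check of local minimality follows Kim et al. (2008).

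Section 2 states the results and describes the design and the estimator. Section 3 gives examples. The proofs are in Section 4, and Section 5 concludes.

## 2. Screening active effects with the fewest runs

### 2.1. Preliminary

Consider the model

$$
\mathbf y=\mathbf X\boldsymbol\beta_0+\boldsymbol\varepsilon, \tag{2.1}
$$

where $\mathbf X$ is $n\times d$ with columns $\mathbf x_{(j)}$. The errors are independent of $\mathbf X$ and are i.i.d. from a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. The penalized least squares criterion is

$$
Q(\boldsymbol\beta)=\frac1{2n}\|\mathbf y-\mathbf X\boldsymbol\beta\|^2+\sum_{j=1}^dp_\lambda(|\beta_j|). \tag{2.2}
$$

The SCAD penalty with constant $a>2$ has $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$ for $t>0$. Thus it equals $\lambda t$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$.

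Let $S$ be the set of active factors and $s_0=|S|$. For a vector $\boldsymbol\beta$, write $\boldsymbol\beta_1$ and $\boldsymbol\beta_2$ for its parts on and off $S$. The oracle estimator $\hat{\boldsymbol\beta}^o$ is the least squares estimator subject to $\boldsymbol\beta_2=\mathbf 0$.

### 2.2. Asymptotic properties

Limits are taken as $s\to\infty$, and $d$, $n$, $b$, $\lambda$ and $\boldsymbol\beta_0$ may depend on $s$. Put $L=\log s$ and $\Lambda=b\sqrt s$, so that $n^*=s\{1+\log(d/s)/\log\Lambda\}$. We use two conditions.

(C1) $d\ge2s$, $\log d=s^{o(1)}$, $b$ is bounded above, and $\Lambda\ge s^\kappa$ for a fixed $\kappa>0$.

(C2) $1\le s_0\le s$ and $\min_{j\in S}|\beta_{j0}|\ge b$.

The tails of the errors enter through

$$
r_s=\inf_{t>0}\left[tL/\sqrt s+\{\mathrm E\,\varepsilon_1^2I(|\varepsilon_1|>t)\}^{1/2}\right],
$$

which tends to zero for every error distribution with finite variance.

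**Theorem 1.** *Assume* (C1), *fix $\delta>0$, and let $(1+\delta)n^*\le n=s^{1+o(1)}$. Let $\mathbf X\in\{-1,1\}^{n\times d}$ be the randomized design of Section* 2.3 *and $\hat{\boldsymbol\beta}$ the estimator of Section* 2.4. *If $\lambda/r_s\to\infty$ and $a\lambda\le b/2$, then the following hold for every sequence $\boldsymbol\beta_0$ satisfying* (C2).

(a) (Root $n$ consistency). *With probability tending to one, $\hat{\boldsymbol\beta}$ is a strict local minimizer of $Q$. Moreover, $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=\mathrm{O_P}(\sqrt{s_0/n})$.*

(b) (Oracle property). *With probability tending to one, $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^o$ and its support is $S$. For any nonrandom unit vectors $\boldsymbol\alpha\in\mathbb R^{s_0}$,*

$$
\sqrt{n-s_0}\;\boldsymbol\alpha^{\mathrm T}(\hat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\to\mathrm N(0,\sigma^2)\quad\text{in distribution}.
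$$

(c) (Computation). *$\hat{\boldsymbol\beta}$ is obtained in $\mathrm O(nd\log s+n^3)$ arithmetic operations.*

Probabilities refer to both the randomization and the errors. The design depends only on $n,d,s,b$ and $\delta$. The estimator also uses $\lambda$, but it needs neither $s_0$ nor an upper bound on the effects. If $b$ is fixed, $\lambda=b/(2a)$ is admissible for every error distribution, and so is $\lambda=\sqrt{r_s}\to0$.

The next theorem shows that the run size cannot be reduced to first order.

**Theorem 2.** *Assume* (C1) *and that the errors have a bounded density. Fix $\delta\in(0,1)$ and let $n\le(1-\delta)n^*$. For any fixed or randomized design with entries in $[-1,1]$, chosen before the responses are observed, and any estimator $\check{\boldsymbol\beta}$, there is a sequence $\boldsymbol\beta_0$ with $s_0=s$ and $b\le|\beta_{j0}|\le2b$ on $S$ such that*

$$
P\left\{\operatorname{supp}(\check{\boldsymbol\beta})=S,\ \ \|\check{\boldsymbol\beta}-\boldsymbol\beta_0\|^2\le\Lambda^{\delta}s/n\right\}\to0 .
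$$

Since $\Lambda^\delta\to\infty$, root $n$ consistency and correct selection cannot both hold below $n^*$.

Theorem 1 concerns a design chosen by the experimenter. Its conclusions cannot be had for every design allowed by Li and Lin (2002). Their conditions permit an inactive column to duplicate an active one, and then no procedure can tell the two apart.

### 2.3. Construction of the design

Fix $\zeta\in(0,1/4)$ with $(1+\zeta)^2/(1-2\zeta)<1+\delta$. Let $B=2^r$ be the largest power of two not exceeding $s/\sqrt L$, and put $\mu=s/B$. Define

$$
U=\{u\subseteq\{1,\dots,r\}:\ \big||u|-r/2\big|\le r^{3/5}\},\qquad r_0=\lceil r/2-r^{3/5}\rceil .
$$

We call $u\in U$ a *bucket* and $|u|$ its *order*. Put

$$
K=\lceil(1+\zeta)\mu\rceil,\quad A=\lfloor\Lambda^{(1-2\zeta)/K}\rfloor,\quad T=\left\lceil\frac{\log(Ld/|U|)}{\log A}\right\rceil,\quad\eta=\exp(-L^{3/4}).
$$

Let $M$ be the largest power of two not exceeding $s/L^3$, let $p=2\lceil5\log d\rceil+1$, and let $n_2$ be $pM$ times the number of distinct orders. Finally, put

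$$
m=\lfloor(n-n_2-n/L)/B\rfloor,\quad m_0=m-T,\quad n_1=mB,\quad n_3=n-n_1-n_2 .
$$

All random choices below are independent and uniform.

*Labels.* Each factor $j$ receives a random bucket $u_j\in U$ and a random *tag* $h_j\in[A]=\{0,\dots,A-1\}$. Its order is $|u_j|$. Number the factors within each bucket $0,1,2,\dots$, and let $g_{j1},\dots,g_{jT}\in[A]$ be the last $T$ base-$A$ digits of the number given to $j$.

*Tables.* Draw numbers $w_i(h)$ for $i\le m_0$, $h\in[A]$, and $w_{m_0+t}(h,g)$ for $t\le T$, $h,g\in[A]$. Each is of the form

$$
\omega\,(1-2k/2^{r_0}),\qquad\omega\in\{-1,1\},\quad k\in\{0,\dots,\lceil\eta2^{r_0}\rceil-1\},
$$

with $\omega$ and $k$ random. Put $w_{ij}=w_i(h_j)$ for $i\le m_0$ and $w_{m_0+t,j}=w_{m_0+t}(h_j,g_{jt})$. Write $\omega_{ij}$ and $k_{ij}$ for the corresponding $\omega$ and $k$.

We now form a matrix $\tilde{\mathbf X}$ in three parts.

*Part I ($n_1$ runs).* Index the runs by $(i,z)$ with $i\le m$ and $z\in\{-1,1\}^r$, and let $\chi_u(z)=\prod_{l\in u}z_l$. The coordinates of $z$ at the $r_0$ smallest elements of $u_j$ divide $\{-1,1\}^r$ into $2^{r_0}$ cells of equal size, taken in a fixed order. Factor $j$ is set at

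$$
f_{ij}(z)=\begin{cases}-\omega_{ij}\chi_{u_j}(z)&\text{if $z$ is in one of the first $k_{ij}$ cells},\\ \ \ \omega_{ij}\chi_{u_j}(z)&\text{otherwise}.\end{cases}
$$

*Part II ($n_2$ runs).* Let $\mathbf H_0,\dots,\mathbf H_{M-1}$ be the columns of a Hadamard matrix. For each order $\ell$ there are $p$ independent replicates of $M$ runs. In a replicate, a factor $j$ of order $\ell$ has the column $\pm\mathbf H_{\psi_j}$, with $\psi_j$ random in $\{1,\dots,M-1\}$. Every other factor has the column $\pm\mathbf H_0$. All the signs are random.

*Part III ($n_3$ runs).* The entries are random signs.

The design is $\mathbf X=\tilde{\mathbf X}\operatorname{diag}(\xi_1,\dots,\xi_d)$, where the $\xi_j$ are further random signs. Thus $\mathbf y=\tilde{\mathbf X}\boldsymbol\theta+\boldsymbol\varepsilon$ with $\theta_j=\xi_j\beta_{j0}$.

The function $f_{ij}$ depends only on the coordinates in $u_j$, and it differs from $\omega_{ij}\chi_{u_j}$ on a fraction $k_{ij}/2^{r_0}\le\eta$ of the cube. Hence $\hat f_{ij}(u)=B^{-1}\sum_z\chi_u(z)f_{ij}(z)$ satisfies

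$$
\hat f_{ij}(u_j)=w_{ij},\qquad|\hat f_{ij}(u)|\le2\eta\ \text{ if }u\subsetneq u_j,\qquad\hat f_{ij}(u)=0\ \text{ if }u\not\subseteq u_j. \tag{2.3}
$$

After a Walsh transform, each bucket therefore has its own small experiment with finely graded levels $w_{ij}$. This experiment is disturbed only by buckets of higher order and by noise of variance $\sigma^2/B$.

### 2.4. Iterative ridge regression

#### 2.4.1. Local quadratic approximation

Given an initial value $\boldsymbol\beta^{(0)}$ with support $J$, the iteration used by Li and Lin (2002) keeps the coordinates outside $J$ at zero and computes

$$
\boldsymbol\beta^{(1)}_J=\left[\mathbf X_J^{\mathrm T}\mathbf X_J+n\operatorname{diag}\{p_\lambda'(|\beta_j^{(0)}|)/|\beta_j^{(0)}|\}_{j\in J}\right]^{-1}\mathbf X_J^{\mathrm T}\mathbf y. \tag{2.4}
$$

We take one step and put $\hat{\boldsymbol\beta}=\boldsymbol\beta^{(1)}$. If $|J|>n$ or the matrix is singular, we put $\hat{\boldsymbol\beta}=\boldsymbol\beta^{(0)}$.

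#### 2.4.2. Initial value

We replace their stepwise initial value by the following one. Let $\tau=\Lambda^\zeta/\sqrt s$ and $\mathbf w(h)=(w_1(h),\dots,w_{m_0}(h))^{\mathrm T}$. Start from $\tilde{\boldsymbol\theta}=\mathbf 0$, and carry out three steps for each order $\ell$, from the highest to the lowest.

*Step 1 (tags and effects).* For each bucket $u$ of order $\ell$, compute

$$
Y_{iu}=B^{-1}\sum_z\chi_u(z)\,(\mathbf y-\tilde{\mathbf X}\tilde{\boldsymbol\theta})_{(i,z)},\qquad i\le m .
$$

Find a smallest set $F\subseteq[A]$ with $|F|\le K$ for which the regression of $(Y_{iu})_{i\le m_0}$ on $\{\mathbf w(h):h\in F\}$ leaves a residual of norm at most $\tau$. If there is none, take $F=\emptyset$. Let $\hat\theta_h$ be the fitted coefficients.

*Step 2 (digits).* For each $t\le T$, choose $(\hat g_{ht})_{h\in F}\in[A]^F$ to minimize

$$
\Big|Y_{m_0+t,u}-\sum_{h\in F}w_{m_0+t}(h,\hat g_{ht})\hat\theta_h\Big| .
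$$

Assign $\hat\theta_h$ to a factor of bucket $u$ with digits $\hat g_{h1},\dots,\hat g_{hT}$, if there is one. Ties and conflicts are settled by any fixed rule. Together the buckets of order $\ell$ give a vector $\bar{\boldsymbol\theta}$, supported on factors of order $\ell$, with at most $K$ nonzero entries per bucket.

*Step 3 (correction).* For each factor $j$ of order $\ell$ and each of the $p$ replicates for that order, compute $\bar\theta_j+M^{-1}\tilde{\mathbf x}_{(j)}^{\mathrm T}(\mathbf y-\tilde{\mathbf X}\bar{\boldsymbol\theta})$ from the runs of the replicate. Set $\tilde\theta_j$ equal to the median of these $p$ numbers if the median exceeds $\tau$ in absolute value, and to zero otherwise.

At the end, put $\beta_j^{(0)}=\xi_j\tilde\theta_j$.

## 3. Examples

**Example 1** (Polynomially many factors). Let $b$ be fixed and $d=\lceil s^\phi\rceil$ with $\phi>1$. Then $n^*\sim(2\phi-1)s$. With $d=s^2$, for instance, $3.01s$ runs suffice and $2.99s$ do not. By comparison, the Lasso on a Gaussian design needs at least about $2s\log(d-s)$ runs to select the model (Wainwright, 2009).

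**Example 2** (Nearly as many active effects as runs). Let $b$ be fixed and $2\le d/s=s^{o(1)}$. Then $n^*\sim s$. The oracle itself needs $s$ runs, so ignorance of the active set costs nothing to first order. Here we may take $n<2s$, in which case every $2s$ columns are linearly dependent and no sparse eigenvalue condition of order $2s$ can hold.

**Example 3** (Small effects). Let $d=\lceil s^\phi\rceil$ and $b=s^{\kappa-1/2}$ with $0<\kappa<1/2$. Then $n^*\sim s\{1+(\phi-1)/\kappa\}$. If $\mathrm E|\varepsilon_1|^q<\infty$ for some $q>2$, then $r_s=\mathrm O\{(L/\sqrt s)^{1-2/q}\}$. Theorem 1 therefore applies with $\lambda=b/(2a)$ when $\kappa>1/q$, and for all such $\kappa$ when the errors are normal.

In each example the asymptotic variance of a normalized contrast is $\sigma^2/(n-s_0)$. On a Gaussian design the oracle estimator has variance $\sigma^2/(n-s_0-1)$. Relative to that benchmark, the structure of our design causes no asymptotic loss of efficiency.

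## 4. Proofs

Throughout, $s$ is large. The positive constants $c,C$ may depend on $\delta$, $\kappa$, the bound on $b$ and the error distribution. "W.h.p." means with probability tending to one. We first record some facts about the construction.

We have $\sqrt L\le\mu<2\sqrt L$, and $|U|=\{1-\mathrm o(1)\}B$ by Chebyshev's inequality. There are at most $L$ orders. Also $\log A=\{1-\mathrm o(1)\}(1-2\zeta)(\log\Lambda)/K$, which is of exact order $\sqrt L$.

Since $n\ge n^*\ge s(\log d)/L$, we have $n_2=\mathrm O(n/L)$ and $n/L\le n_3\le n/L+B=\mathrm o(n)$. Furthermore,

$$
T\le\{1+\mathrm o(1)\}\frac{(1+\zeta)\mu\log(d/s)}{(1-2\zeta)\log\Lambda}+2,\qquad m\ge\{1+\delta-\mathrm o(1)\}\,\mu\Big\{1+\frac{\log(d/s)}{\log\Lambda}\Big\}.
$$

By the choice of $\zeta$,

$$
m_0\ge(1+\zeta)K,\qquad m=s^{o(1)},\qquad n_1/n\to1. \tag{4.1}
$$

Two nested buckets differ in at most $2r^{3/5}$ elements. So at most $N=(r+1)^{2r^{3/5}}$ buckets contain, or are contained in, a given one, and

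$$
\eta N\le\exp(-L^{2/3}). \tag{4.2}
$$

A table entry $w$ lies on a lattice of spacing $2^{1-r_0}$, and each value has probability at most $1/(\eta2^{r_0+1})$. Since $2^{r_0}=s^{1/2-o(1)}$, every interval $I$ satisfies

$$
P(w\in I)\le s^{o(1)}(|I|+s^{-1/2}). \tag{4.3}
$$

Let $S_u=\{j\in S:u_j=u\}$. Let $\mathcal E$ be the event that every bucket contains at most $A^T$ factors and at most $L$ active factors. A binomial variable with mean $x$ is at least $k$ with probability at most $(ex/k)^k$. A union bound over the at most $e^L$ buckets then gives $P(\mathcal E)\to1$. On $\mathcal E$, a factor is determined by its bucket and its digits.

We use the following result of Rudelson and Vershynin (2009, Theorem 1.1). If $\Omega$ is an $l\times k$ matrix of independent random signs with $l\ge k$, then for all $t>0$,

$$
P\{\sigma_{\min}(\Omega)\le t(\sqrt l-\sqrt{k-1})\}\le(Ct)^{l-k+1}+e^{-cl}.
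$$

In particular, there is $c_0=c_0(\zeta)>0$ such that

$$
P\{\sigma_{\min}(\Omega)<c_0\sqrt l\}\le2e^{-cl}\quad\text{whenever }l\ge(1+\zeta)k. \tag{4.4}
$$

We also use the standard fact that an $n\times n$ matrix of independent random signs has operator norm at most $C\sqrt n$ w.h.p.

Let $\Omega_u=(\omega_{ij})_{i\le m,\,j\in S_u}$. Call $u$ *regular* if all of the following hold:

- $|S_u|\le K$, and the tags in $S_u$ are distinct;
- $\sigma_{\min}(\Omega_u)\ge c_0\sqrt m$;
- the first $m_0$ rows of $\Omega_u$ have smallest singular value at least $c_0\sqrt{m_0}$.

Buckets with $S_u=\emptyset$ count as regular. Regularity does not involve $\boldsymbol\xi$. Call $u$ *separated* if it is regular and has the following two properties.

(S1) For every $F\subseteq[A]$ with $|F|\le K$ that misses a tag of $S_u$, the distance from $\sum_{j\in S_u}\theta_j\mathbf w(h_j)$ to the span of $\{\mathbf w(h):h\in F\}$ exceeds $2\tau$.

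(S2) For every $t\le T$ and every $(g_j)_{j\in S_u}\ne(g_{jt})_{j\in S_u}$,

$$
\Big|\sum_{j\in S_u}\theta_j\{w_{m_0+t}(h_j,g_j)-w_{m_0+t}(h_j,g_{jt})\}\Big|>\tau .
$$

Theorem 1 rests on three lemmas.

**Lemma 1.** *Under the conditions of Theorem* 1, *there is $c>0$ such that, with $\rho=e^{-c\sqrt L}$, we have $P(u\text{ is not separated})\le\rho$ for every $u\in U$, and $P(u_j\text{ is not regular})\le\rho$ for every $j\in S$.*

**Proof.** The variable $|S_u|$ is binomial with mean at most $\{1+\mathrm o(1)\}\mu$, and so is $|S_{u_j}|-1$. By Chernoff's inequality, $|S_u|$ or $|S_{u_j}|$ exceeds $K$ with probability at most $e^{-c\mu}$. Among at most $K$ factors, two share a tag with probability at most $K^2/A$.

Now condition on $\boldsymbol\xi$ and on labels for which neither of these events occurs. Distinct tags use distinct table entries, so $\Omega_u$ has independent random signs. By (4.1) and (4.4), the singular value conditions fail with probability at most $4e^{-cK}$. This proves the bounds for regularity.

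For (S1), fix $F$ and $j\in S_u$ with $h_j\notin F$, and condition on $\mathbf w(h)$ for all $h\ne h_j$. Since $m_0>K$, there is a unit vector orthogonal to the span in (S1). One of its coordinates, say the $i$th, is at least $m^{-1/2}$ in absolute value. Condition also on the other coordinates of $\mathbf w(h_j)$. If the distance is at most $2\tau$, then $w_i(h_j)$ lies in a given interval of length $4\tau\sqrt m/b$.

We have $\tau/b=\Lambda^{\zeta-1}$ and $s^{-1/2}\le C/\Lambda$. By (4.3), the event therefore has probability at most $s^{o(1)}\Lambda^{\zeta-1}$. There are at most $(A+1)^K\le2\Lambda^{1-2\zeta}$ sets $F$. Hence (S1) fails with probability at most $s^{o(1)}\Lambda^{-\zeta}\le s^{-\kappa\zeta/2}$.

For (S2), choose $j$ with $g_j\ne g_{jt}$. The entry $w_{m_0+t}(h_j,g_j)$ occurs exactly once in the sum. Given the other entries, failure confines it to an interval of length $2\tau/b$. There are at most $TA^K\le s^{o(1)}\Lambda^{1-2\zeta}$ cases, so the same bound holds. □

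**Lemma 2.** *Let $\nu=(m/s)^{1/2}e^{\sqrt L}$. Under the conditions of Theorem* 1, *w.h.p. $\boldsymbol\beta^{(0)}$ has support $S$ and $\|\boldsymbol\beta^{(0)}-\boldsymbol\beta_0\|_\infty\le L^2\nu$.*

**Proof.** Note that $\nu=s^{-1/2+o(1)}$, $\tau\ge s^{-1/2+\kappa\zeta}$ and $\tau=\mathrm o(b)$.

Put $e_{iu}=B^{-1}\sum_z\chi_u(z)\varepsilon_{(i,z)}$, which has variance $\sigma^2/B$. Call $u$ *good* if it is separated and $\max_{i\le m}|e_{iu}|\le\nu$, and *bad* otherwise. By Lemma 1 and Chebyshev's inequality, $u$ is bad with probability at most $\rho+\sigma^2\mu e^{-2\sqrt L}$. By Markov's inequality, w.h.p. there are at most $M/(200L)$ bad buckets. We work on the intersection of this event with $\mathcal E$. This intersection does not involve the random choices or errors of Part II.

Suppose that all factors of order greater than $\ell$ satisfy

$$
\tilde\theta_j=0\ \text{ for }j\notin S,\qquad|\tilde\theta_j-\theta_j|\le L^2\nu\ \text{ for }j\in S. \tag{4.5}
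$$

We show that the same then holds at order $\ell$, except with small probability.

Let $u$ be a good bucket of order $\ell$. By (2.3),

$$
Y_{iu}=\sum_{j\in S_u}w_{ij}\theta_j+\sum_{j\in S:\,u_j\supsetneq u}\hat f_{ij}(u)(\theta_j-\tilde\theta_j)+e_{iu}.
$$

The middle sum is at most $NL\cdot2\eta\cdot L^2\nu\le\nu$ in absolute value, by (4.2). So $Y_{iu}$ is within $2\nu$ of the first sum.

In Step 1, the true tag set leaves a residual of norm at most $2\nu\sqrt m<\tau$. By (S1), any candidate that misses a true tag leaves a residual of norm greater than $\tau$. Step 1 therefore selects exactly the true tag set. The matrix $(w_{ij})_{i\le m_0,\,j\in S_u}$ has smallest singular value at least $c_0\sqrt{m_0}-2\eta\sqrt{m_0K}\ge c_0\sqrt{m_0}/2$. Hence $|\hat\theta_{h_j}-\theta_j|\le4\nu/c_0$ for $j\in S_u$.

In Step 2, the true digits give a discrepancy of at most $2\nu+4K\nu/c_0<\tau/2$. By (S2), any other digits give more than $\tau/2$. So the digits are found correctly.

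Put $\Delta_j=\theta_j-\bar\theta_j$ for factors of order $\ell$. In good buckets, $\Delta_j=0$ off $S$ and $|\Delta_j|\le4\nu/c_0$ on $S$. In bad buckets, at most $(L+K)M/(200L)\le M/100$ of the $\Delta_j$ are nonzero in total. Call these factors *exceptional*.

Condition on the labels, the tables, $\boldsymbol\xi$, the errors of Part I, and the replicates for the higher orders with their errors. This determines $\boldsymbol\Delta$, and the replicates for order $\ell$ remain independent. Factors of other orders have columns $\pm\mathbf H_0$ in these replicates. Hence the value computed for $j$ in one replicate equals

$$
\theta_j+\sum_{k\ne j,\ |u_k|=\ell}\pm\Delta_kI(\psi_k=\psi_j)+M^{-1}\tilde{\mathbf x}_{(j)}^{\mathrm T}\boldsymbol\varepsilon,
$$

with independent random signs. With probability at least $0.98$, no exceptional $k\ne j$ has $\psi_k=\psi_j$. The sum of the nonexceptional terms and the error term has second moment at most

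$$
\frac{s(4\nu/c_0)^2}{M-1}+\frac{\sigma^2}M\le CL^3\nu^2 .
$$

The value is thus within $L^2\nu$ of $\theta_j$ with probability at least $0.9$. By Hoeffding's inequality, the median is within $L^2\nu$ of $\theta_j$ except with probability $e^{-0.32p}\le d^{-3}$.

Since $L^2\nu<\tau<b-L^2\nu$, thresholding such a median gives (4.5) for $j$. Induction on the order and a union bound over the $d$ factors complete the proof. □

Let $\mathbf Z$ consist of the active columns of $\tilde{\mathbf X}/\sqrt n$. Put $\mathbf G=\mathbf Z^{\mathrm T}\mathbf Z$ and, when $\mathbf G$ is invertible, $\mathbf D=\mathbf Z\mathbf G^{-1}$ and $\mathbf P=\mathbf D\mathbf Z^{\mathrm T}$.

**Lemma 3.** *Under the conditions of Theorem* 1, *w.h.p. $\lambda_{\min}(\mathbf G)\ge c/L$, and $\operatorname{tr}\mathbf G^{-1}=\mathrm{O_P}(s_0)$. For nonrandom unit vectors $\boldsymbol\alpha$, the vector $\mathbf v=\mathbf D(\xi_j\alpha_j)_{j\in S}$ satisfies*

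$$
\|\mathbf v\|^2-(1-s_0/n)^{-1}\to0,\qquad\|\mathbf v\|_\infty\to0\quad\text{in probability}.
$$

**Proof.** Let $S'$ be the set of active factors in regular buckets, and $S''=S\setminus S'$. Define an $n\times s_0$ matrix $\mathbf Z_0$ as follows. For $j\in S'$, its entry in run $(i,z)$ of Part I is $\omega_{ij}\chi_{u_j}(z)/\sqrt n$. All other entries are zero.

The matrix $\mathbf Z_0^{\mathrm T}\mathbf Z_0$ is block diagonal. Its blocks are $(B/n)\Omega_u^{\mathrm T}\Omega_u$ for regular $u$, with eigenvalues at least $c_0^2/2$, and it vanishes on $S''$. Let $\Gamma$ be its Moore–Penrose inverse, so that $\|\Gamma\|\le C$, and put $\mathbf D_0=\mathbf Z_0\Gamma$.

For $i\le m$ and regular $u$, consider the vector that equals $\chi_u(z)/\sqrt B$ on the runs $(i,z)$ and is zero elsewhere. These vectors are orthonormal. Let $\Pi$ be the projection onto their span. Then $\Pi\mathbf Z_0=\mathbf Z_0$, and we write $\Pi\mathbf Z=\mathbf Z_0+\mathbf E$.

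By (2.3), the entries of $\mathbf E$ in this basis are at most $2\eta\sqrt{B/n}$ in absolute value, and they vanish unless $u\subseteq u_j$. On $\mathcal E$, each column has at most $mN$ nonzero entries and each row at most $NL$. The squared operator norm is at most the product of the largest absolute row sum and the largest absolute column sum. Hence, on $\mathcal E$,

$$
\|\mathbf E\|\le2\eta N\sqrt L\le e^{-\sqrt L}. \tag{4.6}
$$

*The smallest eigenvalue.* By Lemma 1, $\mathrm E|S''|\le s\rho$, so w.h.p. $|S''|\le n_3/2$. Part III is independent of $S''$. By (4.4), w.h.p. the Part III rows of $\mathbf Z$, restricted to the columns $S''$, have smallest singular value at least $c/\sqrt L$. W.h.p. the Part III rows of $\mathbf Z$ also have operator norm at most $C$.

Split a unit vector $\boldsymbol\gamma$ into its parts $\boldsymbol\gamma'$ on $S'$ and $\boldsymbol\gamma''$ on $S''$. Using first $\Pi$ and then Part III, we obtain

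$$
\|\mathbf Z\boldsymbol\gamma\|\ge\max\big\{c\|\boldsymbol\gamma'\|-e^{-\sqrt L},\ \ c\|\boldsymbol\gamma''\|/\sqrt L-C\|\boldsymbol\gamma'\|\big\}.
$$

Choose a small constant $c_1>0$. Use the first bound if $\|\boldsymbol\gamma'\|\ge c_1/\sqrt L$, and the second otherwise. This gives $\lambda_{\min}(\mathbf G)\ge c/L$ w.h.p.

Let $\mathcal F$ be the event that this bound and $\mathcal E$ both hold. It does not involve $\boldsymbol\xi$, and on it $\|\mathbf D\|\le C\sqrt L$.

*Comparison of $\mathbf D$ with $\mathbf D_0$.* Fix $j\in S$, let $\mathbf e_j$ be the corresponding coordinate vector, and put $\boldsymbol\gamma=\Gamma\mathbf e_j$. Then $\mathbf D_0\mathbf e_j=\mathbf Z_0\boldsymbol\gamma$, and its squared norm is $\Gamma_{jj}\le C$. Since $\mathbf P=\mathbf D\mathbf Z^{\mathrm T}$ and $(\mathbf I-\mathbf P)\mathbf Z=\mathbf 0$,

$$
(\mathbf D-\mathbf D_0)\mathbf e_j=\mathbf D(\mathbf e_j-\mathbf Z^{\mathrm T}\mathbf Z_0\boldsymbol\gamma)+(\mathbf I-\mathbf P)(\mathbf Z-\mathbf Z_0)\boldsymbol\gamma .
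$$

We have $\mathbf Z^{\mathrm T}\mathbf Z_0\boldsymbol\gamma=(\Pi\mathbf Z)^{\mathrm T}\mathbf Z_0\boldsymbol\gamma=\mathbf e_jI(j\in S')+\mathbf E^{\mathrm T}\mathbf Z_0\boldsymbol\gamma$. By (4.6), on $\mathcal F$ the first term on the right of the display has norm at most $C\sqrt L\{I(j\in S'')+e^{-\sqrt L}\}$.

For the second term, note that $\boldsymbol\gamma$ has bounded norm and is supported on at most $K$ elements of $S'$. On Part I, each of these columns of $\mathbf Z-\mathbf Z_0$ has squared norm at most $4\eta$. So Part I contributes at most $CK\eta$ to $\|(\mathbf Z-\mathbf Z_0)\boldsymbol\gamma\|^2$. In every other run the entries have independent random signs, independent of $\boldsymbol\gamma$. These runs contribute at most $C(n-n_1)/n$ in expectation. Therefore

$$
\max_{j\in S}\mathrm E\big\{I_{\mathcal F}\|(\mathbf D-\mathbf D_0)\mathbf e_j\|^2\big\}\le C\big\{L\rho+Le^{-2\sqrt L}+K\eta+1-n_1/n\big\}\to0. \tag{4.7}
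$$

Summing over $j$ gives $\operatorname{tr}\mathbf G^{-1}=\sum_j\|\mathbf D\mathbf e_j\|^2=\mathrm{O_P}(s_0)$.

Put $\mathbf v_0=\mathbf D_0(\xi_j\alpha_j)_{j\in S}$. Averaging over $\boldsymbol\xi$ first, we find that $\mathrm E\{I_{\mathcal F}\|\mathbf v-\mathbf v_0\|^2\}$ is the $\alpha_j^2$-weighted mean of the expectations in (4.7). It thus tends to zero, and it suffices to prove the last two claims for $\mathbf v_0$.

*The vector $\mathbf v_0$.* Every entry of $\mathbf D_0$ is at most $C\sqrt{K/n}$ in absolute value. Hoeffding's inequality, applied to $\boldsymbol\xi$, gives $\|\mathbf v_0\|_\infty=\mathrm{O_P}(\sqrt{K\log n/n})=\mathrm{o_P}(1)$.

Next, $\|\mathbf v_0\|^2=\sum_{j,k}\xi_j\xi_k\alpha_j\alpha_k\Gamma_{jk}$. For $j\ne k$, the entry $\Gamma_{jk}$ is bounded and vanishes unless $u_j=u_k$. So the off-diagonal sum has second moment at most $C/|U|\to0$.

For the diagonal, let $k=|S_{u_j}|-1$. Let $R_j$ be the squared distance from column $j$ of $\Omega_{u_j}$ to the span of the other $k$ columns. If $u_j$ is regular, these $k$ columns are linearly independent and $\Gamma_{jj}=n/(BR_j)$.

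Condition on labels with distinct tags in $S_{u_j}$, and on $k$ linearly independent other columns. Then $R_j$ is a quadratic form in $m$ independent signs, given by a projection of rank $m-k$. It has mean $m-k$ and variance at most $2m$. Also, $k$ is binomial with mean $(s_0-1)/|U|$ and variance at most $3\sqrt L$, while $m\ge\sqrt L$ and $m|U|/n\to1$. Hence $R_j/m=1-s_0/n+\mathrm{o_P}(1)$, uniformly in $j$.

Recall that $s_0/n\le1/(1+\delta)$, $mB/n\to1$ and $\Gamma_{jj}\le C$. Together with Lemma 1, this gives $\max_j\mathrm E|\Gamma_{jj}-(1-s_0/n)^{-1}|\to0$. As $\sum_j\alpha_j^2=1$, the claim on $\|\mathbf v_0\|^2$ follows. □

**Proof of Theorem 1.** By Lemma 2, w.h.p. $\boldsymbol\beta^{(0)}$ has support $S$ and $|\beta_j^{(0)}|>b/2\ge a\lambda$ on $S$. All ridge weights in (2.4) then vanish. By Lemma 3, $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^o$ w.h.p.

When $\mathbf G$ is invertible,

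$$
\sqrt n(\hat{\boldsymbol\beta}^o_1-\boldsymbol\beta_{10})=\operatorname{diag}(\xi_j)_{j\in S}\,\mathbf D^{\mathrm T}\boldsymbol\varepsilon. \tag{4.8}
$$

Thus $\mathrm E(\|\hat{\boldsymbol\beta}^o-\boldsymbol\beta_0\|^2\mid\mathbf X)=\sigma^2\operatorname{tr}(\mathbf G^{-1})/n=\mathrm{O_P}(s_0/n)$, which gives the rate in Part (a).

Also, $\sqrt n\,\boldsymbol\alpha^{\mathrm T}(\hat{\boldsymbol\beta}_1^o-\boldsymbol\beta_{10})=\mathbf v^{\mathrm T}\boldsymbol\varepsilon$. The errors are i.i.d. and independent of $\mathbf v$, and $\|\mathbf v\|_\infty/\|\mathbf v\|\to0$ in probability. The Lindeberg theorem, applied conditionally on the design, shows that $\mathbf v^{\mathrm T}\boldsymbol\varepsilon/\|\mathbf v\|\to\mathrm N(0,\sigma^2)$. The limit in Part (b) follows from Lemma 3.

It remains to check the support and local minimality. Put $q_j=\mathbf x_{(j)}^{\mathrm T}(\mathbf I-\mathbf P)\boldsymbol\varepsilon/n$. Choose $t$ at which the expression defining $r_s$ is at most $2r_s$. Write $\varepsilon_i=\varepsilon_i'+\varepsilon_i''$, where $\varepsilon_i'$ is $\varepsilon_iI(|\varepsilon_i|\le t)$ minus its mean. Then $|\varepsilon_i'|\le2t$ and $\operatorname{var}(\varepsilon_i'')\le4r_s^2$.

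On $\mathcal F$, each coordinate of $\hat{\boldsymbol\beta}^o_1-\boldsymbol\beta_{10}$ and each $q_j$ is a linear form in $\boldsymbol\varepsilon$ whose coefficient vector has norm at most $C\sqrt{L/n}$. By Hoeffding's inequality, the largest contribution of $\boldsymbol\varepsilon'$ to these forms is

$$
\mathrm{O_P}(t\sqrt{L\log d/n})=\mathrm{O_P}(tL/\sqrt s)=\mathrm{O_P}(r_s).
$$

The contribution of $\boldsymbol\varepsilon''$ to $\hat{\boldsymbol\beta}^o_1-\boldsymbol\beta_{10}$ has Euclidean norm $\mathrm{O_P}\{r_s\sqrt{\operatorname{tr}(\mathbf G^{-1})/n}\}=\mathrm{O_P}(r_s)$. Its contribution to every $q_j$ is at most $\|\boldsymbol\varepsilon''\|/\sqrt n=\mathrm{O_P}(r_s)$. Since $r_s=\mathrm o(\lambda)$ and $a\lambda\le b/2$, w.h.p.

$$
\min_{j\in S}|\hat\beta_j^o|>a\lambda,\qquad\max_{j\notin S}|q_j|<\lambda .
$$

On this event $\hat{\boldsymbol\beta}^o$ has support $S$, and for all sufficiently small $\boldsymbol\gamma$,

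$$
Q(\hat{\boldsymbol\beta}^o+\boldsymbol\gamma)-Q(\hat{\boldsymbol\beta}^o)=\frac{\|\mathbf X\boldsymbol\gamma\|^2}{2n}+\sum_{j\notin S}(\lambda|\gamma_j|-q_j\gamma_j).
$$

If $\boldsymbol\gamma_2\ne\mathbf 0$, the sum is positive. If $\boldsymbol\gamma_2=\mathbf 0$ and $\boldsymbol\gamma\ne\mathbf 0$, the first term is positive because $\mathbf G$ is invertible. This proves Parts (a) and (b).

For Part (c), forming the residuals costs $\mathrm O(nd)$ for each of at most $L$ orders, and computing all the $Y_{iu}$ costs $\mathrm O(nB)$. The searches in Steps 1 and 2 cost $(A+1)^Ks^{o(1)}$ per bucket, hence at most $s^{3/2+o(1)}$ in total. Step 3 costs $\mathrm O(n_2d)$ in total, and (2.4) costs $\mathrm O(n^3)$. □

**Proof of Theorem 2.** We use a volume comparison of the kind familiar from channel coding. Draw $S$ uniformly from the sets of size $s$, and draw the active effects independently and uniformly from $[-2b,-b]\cup[b,2b]$. It suffices to show that the probability in the theorem, averaged over this prior, tends to zero. The bounds below are uniform in the design and the estimator, so we may condition on any randomization.

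The effects have independent symmetric signs and $|X_{ij}|\le1$. Hence $\mathrm E\|\mathbf y\|^2\le n(4\Lambda^2+\sigma^2)$, and $P(\|\mathbf y\|^2>nL\Lambda^2)\to0$.

A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. For each value of $\mathbf y$, the set of $\boldsymbol\beta_0$ for which the event in the theorem holds therefore has prior probability at most

$$
\pi^*=\binom ds^{-1}\min\Big\{1,\ \Big(\frac{C\Lambda^\delta}{nb^2}\Big)^{s/2}\Big\}.
$$

The conditional density of $\mathbf y$ given $\boldsymbol\beta_0$ is at most $C^n$. Integrating over the ball $\|\mathbf y\|^2\le nL\Lambda^2$, we find that the averaged probability is at most

$$
(CL\Lambda^2)^{n/2}\pi^*+\mathrm o(1). \tag{4.9}
$$

If $n\le s/L^2$, the first factor is $e^{\mathrm o(s)}$ and $\pi^*\le(s/d)^s\le2^{-s}$. So (4.9) tends to zero.

If $n>s/L^2$, then $nb^2\ge\Lambda^2/L^2$. Since $\log L=\mathrm o(\log\Lambda)$, the logarithm of the first term in (4.9) is at most

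$$
\{1+\mathrm o(1)\}\,n\log\Lambda-s\log(d/s)-\{1-\delta/2-\mathrm o(1)\}\,s\log\Lambda .
$$

As $n\le(1-\delta)n^*$ and $s\le n^*$, this is at most $-\{\delta/2-\mathrm o(1)\}n^*\log\Lambda$, which tends to $-\infty$. □

## 5. Conclusion

Under (C1) and the stated conditions on the errors, the oracle property has the sharp run size (1.1). Its first term pays for estimating the active effects and its second for locating them. A randomized two-level design attains this run size, and one ridge step from a computable initial value gives the oracle local minimizer of the SCAD criterion.

The results are asymptotic. The construction is intended to establish the threshold, and our bounds take effect only for extremely large $s$. We do not claim that the local minimizer is global, or that the columns of the design are balanced. The lower bound concerns selection and estimation together. Whether selection alone is possible with fewer runs, and whether designs of practical size can approach $n^*$, are not settled here.
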